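# Nonlinear Dynamic Factor Models with Infinite Memory: One-Sided Recovery of the Shocks and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sided estimation of the Generalized Dynamic Factor Model rests on a theorem about rational filters: $q$ shocks are generically recoverable from the present and past of $q+1$ common components. We prove a nonlinear counterpart that needs no finite-dimensional state. Let $p$ cross-sectional aggregates be Lipschitz functionals of the entire history of $q$ i.i.d. shocks with bounded density and finite mean. Suppose the influence of lag $k$ decays faster than $\exp(-C\log^2k)$ for every $C$. If $p\ge q+1$, the shocks are fundamental for almost every smooth perturbation of the impact response alone. This fails for $p=q$. Under geometric memory and a second-order smoothness condition the inverse is pointwise Lipschitz, so a known model yields the current shock at rate $\sqrt n$. For an unknown model we assume memory $\rho^k$, shocks with an exponential moment, and $n$ growing at least as a suitable power of $T$. We then estimate $q$ consistently. We also estimate common components, forecasts and recursively identified shocks at rate $\exp\{-(1+o(1))\sqrt{2\log(1/\rho)\log T/q}\}$. For the common components this exponent is optimal, even if the shocks are observed.

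JEL subject classification: C14, C32, C38.

Key words and phrases: Generalized dynamic factor models. Nonlinear causal processes. Fundamentalness. Number of shocks. Prevalence.

## 1 Introduction

This paper is concerned with panels of the form

$$x_{it}=\chi_{it}+\xi_{it}=F_i(u_t,u_{t-1},\ldots)+\xi_{it},\qquad i\in\mathbb N,\ t\in\mathbb Z,\tag{1.1}$$

where $u_t$ is an unobserved $q$-dimensional i.i.d. vector and the $\xi_{it}$ are idiosyncratic. With linear $F_i$, this is the Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000). Its use in forecasting and structural analysis depends on two questions. How many shocks are there? Are they *fundamental*, that is, recoverable from current and past data?

Forni, Hallin, Lippi and Zaffaroni (2015, 2017), henceforth FHLZ, treat the second question without restricting the dimension of the factor space. Building on Anderson and Deistler (2008), they show that any $q+1$ common components with generic rational filters have a finite autoregression driven by $u_t$. They derive a consistent estimator from this representation. Barigozzi et al. (2024) add inference. Gersing (2024) replaces rationality with a uniform minimum-phase condition on blocks.

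These results require linear common components, and the requirement is severe. Insert a floor into the leading example of FHLZ:

$$\chi_{it}=\alpha_i\chi_{i,t-1}+\max(u_t,c_i).\tag{1.2}$$

Here $u_t$ is scalar Gaussian, and $\alpha_i,c_i$ are drawn uniformly from $[-0.8,0.8]$ and $[0,1]$. The functions $\max(\cdot,c)$ are linearly independent modulo constants, and the autoregressive filters have gains bounded away from zero. Hence every dynamic eigenvalue diverges with $n$. The panel has one shock but infinitely many linear dynamic factors.

We show that the $q+1$ principle nevertheless extends to (1.1). Suppose that $p$ cross-sectional averages converge to

$$y_t=F(u_t,u_{t-1},\ldots)+h(u_t).\tag{1.3}$$

The functional $F$ is any Lipschitz functional whose memory decays faster than $\exp(-C\log^2k)$ for every $C$. The shocks have a bounded density and finite mean. Only the impact term $h$ is generic, and it may be arbitrarily small and of any finite smoothness. Our results are as follows.

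(i) If $p\ge q+1$, the present and past of $y_t$ almost surely determine the shocks, and therefore every common component (Proposition 1). With $p=q$ the statement is false (Proposition 7).

(ii) Under geometric memory and second-order smoothness, the inverse is pointwise Lipschitz. When (1.3) is known, the shock at the end of the sample is estimated at rate $\sqrt n$ (Propositions 2 and 3).

(iii) Suppose (1.3) is unknown, memory is geometric, the shocks have an exponential moment, and $n$ is at least a suitable power of $T$. Then a nearest-neighbour statistic converges to $\min(p,q)$ (Proposition 4).

(iv) Under the conditions in (iii), with $p\ge q+1$, we obtain one-sided nonparametric estimators of common components, forecasts and recursively identified shocks (Propositions 5 and 6). For the common components the exponent in the rate is optimal (Proposition 8).

The difficulty in (i) is that a finite stretch of $y$ depends on infinitely many unknowns, so a count of equations and unknowns settles nothing. One may ignore shocks more than $N$ periods old. The resulting error is then multiplied by the condition number of the $N$-period inversion, and non-fundamental systems amplify errors exponentially in $N$. Our central estimate, Lemma 2, says that one extra observable generically brings this amplification down to $\exp(c\log^2N)$, simultaneously over all competing histories.

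The closest nonlinear results come from delay embedding (Takens, 1981; Sauer et al., 1991). Muldoon et al. (1998) use multivariate measurements to treat finite-dimensional stochastic systems. Stark et al. (2003) obtain embeddings for a given forcing sequence. Barański et al. (2020, 2023) show that almost-sure injectivity needs only more coordinates than dimensions, and obtain pointwise Hölder inverses for projections. All these theorems concern finite-dimensional sets, whereas the set of shock histories has infinite dimension. Dimension per unit of time appears in analog compression (Gutman and Śpiewak, 2020), but there the encoder acts on blocks and can be designed freely.

Our proof balances a covering number against a small-ball probability. This device is used in the embedding literature and in the theory of tall random matrices (Litvak et al., 2005). The new points are that one function $h$ serves all dates, and that a competing history may differ from the true one at many scales at once. Writing a process as a functional of i.i.d. shocks follows Wu (2005). The use of cross-sectional averages goes back to Forni and Reichlin (1998).

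Section 2 contains the assumptions and the representation results, Section 3 the estimators, and Section 4 two negative results. Section 5 concludes. The longer proofs are collected in the Appendix.

## 2 Assumptions

### 2.1 Shocks, memory and averages

**Assumption 1** *The vectors $u_t\in\mathbb R^q$, $t\in\mathbb Z$, are i.i.d. with a bounded density and $E|u_t|<\infty$.*

A *history* is a sequence $\mathbf v=(v_0,v_1,\ldots)$, where $v_k$ is the value $k$ periods ago. Put $\mathbf u^t=(u_t,u_{t-1},\ldots)$ and $S\mathbf v=(v_1,v_2,\ldots)$. For integers $N\ge2$ let

$$V_N=\{\mathbf v:\ v_k\in\mathbb R^q,\ |v_k|\le(N+k)^4\text{ for all }k\},\qquad V=\bigcup_NV_N .$$

Then $S^kV_N\subset V_{N+k}$, and $\mathbf u^t\in V$ almost surely. Given weights $\omega_k$, write

$$\|\mathbf v\|=\sup_{k\ge0}\omega_k|v_k|,\qquad \|\mathbf v\|_N=\max_{0\le k\le N}\omega_k|v_k|.$$

**Assumption 2** *(i) The weights satisfy $1=\omega_0\ge\omega_1\ge\cdots>0$, $\omega_j\omega_k\le\omega_{j+k}$, and $\log(1/\omega_k)/\log^2k\to\infty$.*

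*(ii) For some $\Lambda,b\ge0$, the functional $F:V\to\mathbb R^p$ satisfies*

$$|F(\mathbf v)-F(\mathbf w)|\le\Lambda N^b\|\mathbf v-\mathbf w\|\qquad\text{for all }N\text{ and all }\mathbf v,\mathbf w\in V_N .$$

Examples of weights are $\rho^k$ with $0<\rho<1$, and $\exp(-k^\beta)$ with $0<\beta<1$. The case $b=0$ covers stable rational filters, averages of (1.2), and contracting Lipschitz state-space models with a state of any dimension. Allowing $b>0$ adds Volterra polynomials with geometrically decaying kernels.

For $h:\mathbb R^q\to\mathbb R^p$ define

$$G(\mathbf v)=F(\mathbf v)+h(v_0),\qquad y_t=G(\mathbf u^t),\qquad Y(\mathbf v)=\big(G(S^k\mathbf v)\big)_{k\ge0}.$$

Thus $Y(\mathbf u^t)=(y_t,y_{t-1},\ldots)$. The next assumption links $y_t$ to the panel. Let $\hat y_t=n^{-1}\sum_{i\le n}w_ix_{it}$, with given bounded vectors $w_i\in\mathbb R^p$.

**Assumption 3** *For some $a\ge2$ and $C<\infty$, $E|\hat y_t-y_t|^a\le Cn^{-a/2}$ for all $n$ and $t$.*

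The idiosyncratic part of $\hat y_t$ satisfies this bound with $a=2$ whenever the idiosyncratic covariance matrices have bounded eigenvalues. If $\hat y_t$ consists of $p$ group means, adding $h_j(u_t)$ to the series of group $j$ adds $h(u_t)$ to $y_t$.

### 2.2 One-sided representation of the shocks

**Definition 1** *Fix any $\sigma>0$ and any integer $\nu>q/2+2$. Let $H_1,\ldots,H_p$ be independent centred stationary Gaussian fields on $\mathbb R^q$ with spectral density $(1+|\vartheta|^2)^{-\nu}$. "Almost every $h$" refers to the law of*

$$h(x)=\sigma(1+|x|^2)^{-1}\big(H_1(x),\ldots,H_p(x)\big)'.$$

Almost surely, $h$ has bounded continuous derivatives of every order below $\nu-q/2$. It is drawn once, independently of the shocks, and is then a fixed part of the model. Any given Lipschitz impact term can be absorbed into $F$. Our statements are therefore prevalence statements in the sense of Hunt et al. (1992).

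**Proposition 1** *Let Assumptions 1 and 2 hold and $p\ge q+1$. There is a constant $c$ such that, for almost every $h$ and every $t$, the following hold almost surely.*

*(i) For all $N$ beyond some $N_0(h,\mathbf u^t)$ and all $\mathbf v\in V_N$,*

$$\|\mathbf v-\mathbf u^t\|\le e^{c\log^2N}\Big(\|Y(\mathbf v)-Y(\mathbf u^t)\|_N+\sup_{k>N}\omega_kk^4\Big).\tag{2.1}$$

*(ii) The only $\mathbf v\in V$ with $Y(\mathbf v)=Y(\mathbf u^t)$ is $\mathbf u^t$.*

*Consequently, $\sigma(y_s,\ s\le t)=\sigma(u_s,\ s\le t)$ up to null sets.*

The proof is in Appendix A.

Every $\chi_{it}=F_i(\mathbf u^t)$ is thus a function of the present and past of $q+1$ aggregates, whatever the number of linear dynamic factors. With $\omega_k=\rho^k$, the last $N+1$ values of $y$ determine $u_t$ within $V_N$ up to an error $\rho^{N(1-o(1))}$. This takes the place of the finite autoregression of FHLZ.

Under a smoothness condition the factor $e^{c\log^2N}$ can be removed.

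**Assumption 4** *The weights are $\omega_k=\rho^k$. For all $N$, all $\tau\in[0,1]$, and all $\mathbf v,\mathbf w\in V_N$ differing at finitely many lags,*

$$\big|F\big((1-\tau)\mathbf v+\tau\mathbf w\big)-(1-\tau)F(\mathbf v)-\tau F(\mathbf w)\big|\le\Lambda N^b\,\tau\max_k|v_k-w_k|^2 .$$

This holds if the second derivatives of $F$ are absolutely summable over pairs of lags, with a sum that is $O(N^b)$ on $V_N$.

**Proposition 2** *Let Assumptions 1, 2 and 4 hold, $p\ge q+1$, and $\rho<r<1$. For almost every $h$, almost surely, there is for every $M$ a finite $K=K(M,h,\mathbf u^t)$ such that*

$$\|\mathbf v-\mathbf u^t\|\le K\sup_{k\ge0}r^k\,|Y(\mathbf v)_k-y_{t-k}|\qquad\text{for all }\mathbf v\in V_M .$$

The proof is in Appendix B.

## 3 Estimation: asymptotics

We observe $x_{it}$ for $i\le n$ and $1\le t\le T$. Every target is dated $T$ or later, so all estimators are one-sided. Throughout this section $\omega_k=\rho^k$ and $\theta=\log(1/\rho)$. The estimators use $\rho$, which may be any value for which the assumptions hold.

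### 3.1 Estimation of $u_T$ when $G$ is known

Fix $r\in(\rho,1)$. Take the least $N$ for which some $\mathbf v\in V_N$ satisfies

$$\max_{0\le k<T}r^k\,|\hat y_{T-k}-Y(\mathbf v)_k|\le Nn^{-1/2}.\tag{3.1}$$

Let $\hat{\mathbf v}$ be a measurable choice of such a $\mathbf v$, and set $\hat u_T=\hat v_0$.

**Proposition 3** *Let Assumptions 1 through 3 hold, $p\ge q+1$, $n\to\infty$ and $T/\log n\to\infty$. For almost every $h$,*

$$\hat u_T-u_T=O_P\big(n^{-1/2}e^{C(\log\log n)^2}\big)$$

*for some constant $C$. If Assumption 4 also holds, then $\hat u_T-u_T=O_P(n^{-1/2})$.*

PROOF. By Assumption 3, $\sum_{k<T}r^k|\hat y_{T-k}-y_{T-k}|=O_P(n^{-1/2})$. Hence $\mathbf u^T$ lies in $V_M$ and satisfies (3.1) with $N=M$, for some $M=O_P(1)$. It follows that $\hat{\mathbf v}\in V_M$.

For $k<T$ we have $r^k|Y(\hat{\mathbf v})_k-y_{T-k}|\le2Mn^{-1/2}$. For $k\ge T$, Assumption 2 bounds the same quantity by $Cr^k(M+k)^{b+4}$. Its supremum over $k$ is therefore $O_P(n^{-1/2})$. The first claim follows from (2.1) with $N=\lceil\theta^{-1}\log n\rceil$, and the second from Proposition 2. In both cases we use that the law of $\mathbf u^T$ does not depend on $T$. □

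### 3.2 Estimation of $q$

From now on $G$, the $F_i$ and the law of $u_t$ are unknown.

**Assumption 5** *(i) $F$ and each $F_i$ satisfy Assumption 2 with $\omega_k=\rho^k$ and $b=0$.*

*(ii) $Ee^{\gamma|u_t|}<\infty$ for some $\gamma>0$.*

*(iii) Each process $\xi_i$ is centred, stationary with bounded spectral density, and independent of the shocks.*

*(iv) $T\to\infty$ and $n\ge T^\delta$ for some $\delta>2/a$.*

Let $m_T=\lceil\log T\rceil$ and $\mathcal T=\{s:\ m_T+2\le s\le T/2\}$. Define

$$\hat\Delta_s=\max_{0\le k\le m_T}\rho^k\,|\hat y_{s-k}-\hat y_{T-k}|,\qquad \hat q=\frac{2\theta\log T}{\big(\log\min_{s\in\mathcal T}\hat\Delta_s\big)^2}.$$

**Proposition 4** *Let Assumptions 1, 3 and 5 hold, with any $p\ge1$. For almost every $h$, $\hat q\to\min(p,q)$ in probability.*

The proof is in Appendix C.

One can therefore add averages until the integer nearest to $\hat q$ falls below $p$. Reading a dimension from near recurrences is the idea of Grassberger and Procaccia (1983). Here the logarithm of the distance is squared because the number of relevant lags grows with the precision.

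### 3.3 Estimation of $\chi_{iT}$ and forecasts

Put

$$\zeta_T=\exp\Big(-\sqrt{2\theta\log T/q}\Big),\qquad B_T=\exp\big((\log T)^{1/4}\big),\qquad \beta_T=\zeta_TB_T .$$

Note that $B_T=\zeta_T^{-o(1)}$. For a fixed horizon $j\ge0$ define

$$\hat\chi_{i,T+j|T}=\frac{\sum_{s\in\mathcal T}e^{-\hat\Delta_s/\beta_T}\,x_{i,s+j}}{\sum_{s\in\mathcal T}e^{-\hat\Delta_s/\beta_T}} .$$

By Proposition 4, the $q$ in $\beta_T$ may be replaced with the integer nearest to $\hat q$, here and in Section 3.4.

**Proposition 5** *Let Assumptions 1, 3 and 5 hold and $p\ge q+1$. For almost every $h$, and all $i$ and $j$,*

$$\hat\chi_{i,T+j|T}-E(\chi_{i,T+j}\mid\mathbf u^T)=O_P(\zeta_TB_T^2).$$

*The bound is uniform over functionals $F_i$ with given bounds on $|F_i(\mathbf 0)|$ and on the Lipschitz constant.*

The proof is in Appendix C. For $j=0$ the target is $\chi_{iT}$.

### 3.4 Estimation of $u_T$ when $G$ is unknown

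Separating the $q$ shocks requires an identification rule. We use the nonlinear form of the Cholesky scheme, based on the transformation of Rosenblatt (1952); see also Gouriéroux and Jasiak (2005).

**Assumption 6** *The coordinates $u_{ft}$ of $u_t$ are independent, with distribution functions $\Phi_f$. There are $q$ further averages $\hat z_{ft}$ that satisfy the bound of Assumption 3 with limits*

$$z_{ft}=Z_f(u_{1t},\ldots,u_{ft};\mathbf u^{t-1}),\qquad f=1,\ldots,q.$$

*Each $Z_f$ is Lipschitz, and is increasing in $u_{ft}$ with slope bounded away from zero.*

The marginal law of a shock is a normalization, so we estimate $\Phi_f(u_{fT})$. Let $\hat\Delta^f_s$ be the largest of the numbers

$$\rho^k|\hat y_{s-1-k}-\hat y_{T-1-k}|\quad(0\le k\le m_T),\qquad |\hat z_{gs}-\hat z_{gT}|\quad(g<f),$$

and set

$$\hat U_f=\frac{\sum_{s\in\mathcal T}e^{-\hat\Delta^f_s/\beta_T}\,1\{\hat z_{fs}\le\hat z_{fT}\}}{\sum_{s\in\mathcal T}e^{-\hat\Delta^f_s/\beta_T}} .$$

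**Proposition 6** *Let Assumptions 1, 3, 5 and 6 hold and $p\ge q+1$. For almost every $h$ and $f=1,\ldots,q$,*

$$\hat U_f-\Phi_f(u_{fT})=O_P(\zeta_TB_T^2).$$

The proof is in Appendix C.

## 4 Two negative results

The first result shows that the extra observable in Proposition 1 is needed.

**Proposition 7** *Let $p=q$, $u_t\sim N(0,I_q)$ and $y_t=u_{t-1}+h(u_t)$. For every $h$ with Lipschitz constant at most $1/2$, the shock $u_t$ is not a measurable function of $(y_s)_{s\le t}$.*

For small $\sigma$, such $h$ have probability close to one under Definition 1.

PROOF. Take $t=0$. The map $(u_0,\ldots,u_{-m})\mapsto(u_0,y_0,\ldots,y_{1-m})$ is a composition of shears, so it preserves Lebesgue measure. Given $y_0,\ldots,y_{1-m}$, the density of $u_0$ at $w$ is therefore proportional to

$$\exp\Big(-\tfrac12\sum_{k=0}^m|w_k|^2\Big),\qquad w_0=w,\quad w_{k+1}=y_{-k}-h(w_k).$$

By induction, $|w_k-u_{-k}|\le2^{-k}|w-u_0|$. On the unit ball around the true $u_0$, the density is thus within a factor $e^{\pm K}$ of its value at $u_0$, where $K=\sum_k2^{-k}(1+|u_{-k}|)<\infty$. For $\varepsilon<1$, the conditional mass of the ball of radius $\varepsilon$ around $u_0$ is at most $e^{2K}\varepsilon^q$, for every $m$. If $u_0$ were a function of $(y_s)_{s\le0}$, martingale convergence would make this mass tend to one for every $\varepsilon>0$, a contradiction. □

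The rate $\zeta_T$ is slower than every power of $T$. The second result shows that this is the cost of an unrestricted functional of infinitely many lags. Observing the shocks would not improve the exponent.

**Proposition 8** *Let $u_t$ be uniform on $[0,1]^q$. Let the $\xi_{1t}$ be i.i.d. $N(0,1)$, independent of the shocks and of the other series, whose model is held fixed. Let $\mathcal F$ be the class of functionals bounded by one and $1$-Lipschitz for the weights $\rho^k$. For any estimators $\check\chi_T$ based on the panel up to date $T$ and on $\mathbf u^T$,*

$$\liminf_{T\to\infty}\ \sup_{F_1\in\mathcal F}P\big(|\check\chi_T-\chi_{1T}|\ge\zeta_TB_T^{-2}\big)\ge\tfrac12 .$$

The proof is in Appendix D.

## 5 Conclusions

Generic fundamentalness of $q+1$ common components does not depend on rationality, linearity or a finite-dimensional state. Under Assumptions 1 and 2, $q+1$ generic aggregates reveal the whole history of the shocks, even in a panel with infinitely many linear dynamic factors. Under the conditions of Section 3, both the number of shocks and their current values can be estimated.

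Two restrictions remain. Our genericity is over functions $h$, so it gives no guarantee within a prescribed finite-parameter family, and it does not contain the parametric theorem of FHLZ. Also, polynomially decaying memory is not covered, because the truncation error must offset $\exp(c\log^2N)$. We do not know whether either restriction can be lifted.

# Appendix

## A Proof of Proposition 1

In Appendices A and B, $\mathbf u=(u_0,u_1,\ldots)$ denotes a history indexed by lag. The integer $N$ is large and $W=\{0,\ldots,N\}$. The letter $C$ denotes constants that do not depend on $N$, on the histories, or on the number $\kappa$ chosen in Lemma 2.

Let $\eta=N^{-5}$. Call $\mathbf u$ *$N$-regular* if $|u_k|\le(N+k)^4-1$ for all $k$, and $|u_j-u_k|>4\eta$ for distinct $j,k\in W$. Markov's inequality and the bounded density give

$$P(\mathbf u^t\text{ is not }N\text{-regular})\le CN^{-3}.\tag{A.1}$$

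By Assumption 2(i), $\omega_k\|S^k\mathbf v\|\le\|\mathbf v\|$. Hence, if $\mathrm{Lip}(h)\le N$,

$$\|Y(\mathbf v)-Y(\mathbf w)\|_N\le N^C\|\mathbf v-\mathbf w\|\qquad\text{for }\mathbf v,\mathbf w\in V_N.\tag{A.2}$$

Fix an $N$-regular $\mathbf u$ and any $\mathbf v\in V_N$. The variables $h(v_k)-h(u_k)$, $k\in W$, may be nearly dependent, for instance when the $v_k$ nearly permute the $u_k$. The following construction records this.

Each $v_k$ is within $2\eta$ of at most one $u_j$, $j\in W$. Split $(\eta,2\eta)$ into $N+2$ open intervals of length $\eta'=\eta/(N+2)$. At least one of them contains none of the distances $|v_k-u_j|$, $j,k\in W$. Call the first such interval $(\varrho,\varrho+\eta')$.

Define a partial map $\pi$ on $W$ by $\pi(k)=j$ if $|v_k-u_j|\le\varrho$. Call $k$ *cyclic* if it lies on a cycle of $\pi$, fixed points included. Call it *closing* if it is the largest element of its cycle. Note that $\pi$ is injective on cyclic indices. Set $D=32N^4$, which bounds all the distances $|v_k-u_j|$, and let

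$$\lambda_k=\begin{cases}|v_k-u_{\pi(k)}|&\text{if }k\text{ is closing},\\ D&\text{otherwise.}\end{cases}$$

In both cases $v_k$ is within $\lambda_k$ of some $u_j$, $j\in W$.

**Lemma 1** *Let $A\subset W$, with $\lambda_k>0$ for $k\in A$. For any nonrandom $c_k\in\mathbb R^p$ and $t_k>0$,*

$$P_h\big(|h(v_k)-h(u_k)-c_k|\le t_k\text{ for all }k\in A\big)\le\prod_{k\in A}\big(N^Ct_k/\lambda_k\big)^p .$$

PROOF. *Step 1: a variance bound.* Let $\mu$ be a finite linear combination of point masses, and put $\mu'=(1+|x|^2)^{-1}\mu$. The variance of $\int h_1d\mu$ is a constant times $\int|\widehat{\mu'}(\vartheta)|^2(1+|\vartheta|^2)^{-\nu}d\vartheta$. Let $g$ be smooth and supported in the ball of radius $R\ge1$ about the origin. Applying Fourier inversion and the Cauchy–Schwarz inequality to $\int(1+|x|^2)g\,d\mu'$ gives

$$\Big|\int g\,d\mu\Big|\le CR^{2+q/2}\,\|g\|_{C^\nu}\ \mathrm{sd}\Big(\int h_1\,d\mu\Big).\tag{A.3}$$

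Write $\ell_k(g)=g(v_k)-g(u_k)$. Fix a smooth $\phi$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Let $\phi_j(x)=\phi\big((|x-u_j|-\varrho)/\eta'\big)$. Then $\|\phi_j\|_{C^\nu}\le N^C$ and, for $j,k\in W$,

$$\phi_j(u_k)=1\{k=j\},\qquad \phi_j(v_k)=1\{\pi(k)=j\}.$$

*Step 2: test functions for non-closing indices.* The *chain* of $j$ is $j,\pi(j),\pi^2(j),\ldots$, stopped at the first index that is closing or has no image. Every cycle has a closing index, so a chain is finite and has no repetitions. For non-closing $k$, let $g_k$ be the sum of the $\phi_j$ over all $j$ whose chain contains $k$.

The chain of a non-closing $j$ consists of $j$ followed by the chain of $\pi(j)$, or of $j$ alone if $\pi(j)$ is undefined. Therefore

$$\ell_j(g_k)=-1\{j=k\}\qquad\text{for non-closing }j,k.\tag{A.4}$$

*Step 3: test functions for closing indices.* Let $k$ be closing with $\lambda_k>0$, and put $i=\pi(k)$. Define

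$$\psi(x)=\phi_i(x)\frac{\langle v_k-u_i,\,x-u_i\rangle}{\lambda_k},\qquad g_k=\psi+\sum_{j\text{ non-closing},\ \pi(j)=i}\psi(v_j)\,g_j .$$

For $j\in W$, the function $\psi$ vanishes at $u_j$, and it vanishes at $v_j$ unless $\pi(j)=i$. By (A.4), $\ell_j(g_k)=0$ for every non-closing $j$.

The only cyclic preimage of $i$ is $k$, so the indices $j$ in the sum are not cyclic. The chain of a cyclic index contains only cyclic indices. Hence the $g_j$ in the sum involve no bump with a cyclic index, and they vanish at $u_{j'}$ and $v_{j'}$ for every closing $j'$. For such $j'$ we get $\ell_{j'}(g_k)=\psi(v_{j'})=\lambda_k1\{j'=k\}$. Thus

$$\ell_j(g_k)=\lambda_k1\{j=k\}\qquad\text{for all }j\in W.\tag{A.5}$$

*Step 4: conditioning.* Order $A$ with its non-closing indices first. By (A.4) and (A.5), $\ell_j(g_k)=0$ whenever $j$ precedes $k$, and $|\ell_k(g_k)|\ge\lambda_k/D$. Each $g_k$ has $C^\nu$ norm and support radius at most $N^C$.

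Apply (A.3) to $g_k$, with $\mu$ equal to $\ell_k$ minus any linear combination of its predecessors. This shows that the conditional standard deviation of $\ell_k(h_1)$, given the preceding $\ell_j(h_1)$, is at least $\lambda_kN^{-C}$. The coordinates of $h$ are independent and Gaussian. So the conditional probability of the $k$-th inequality is at most $(N^Ct_k/\lambda_k)^p$. Multiplying over $k$ proves the lemma. □

Let $V_N(\mathbf u)$ be the set of $\mathbf v\in V_N$ with $v_k=u_k$ for all $k>N$.

**Lemma 2** *Let $p\ge q+1$. There is a constant $c_1$ such that, with $R_N=e^{c_1\log^2N}$, the following holds for all large $N$ and every $N$-regular $\mathbf u$. Outside a set of $h$ of probability at most $N^{-3}$, the condition $\mathrm{Lip}(h)\le N$ implies*

$$\|\mathbf v-\mathbf u\|\le R_N\max\big\{\|Y(\mathbf v)-Y(\mathbf u)\|_N,\ e^{-N^2}\big\}\qquad\text{for all }\mathbf v\in V_N(\mathbf u).\tag{A.6}$$

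PROOF. Let $\kappa\ge1$ be a constant to be chosen, and put $\varepsilon_l=e^{-N^2}N^{\kappa l}$ for $l\ge0$. For $\mathbf v\in V_N(\mathbf u)$ define

$$A_l=\{k\in W:\omega_k\lambda_k>\varepsilon_l\},\qquad A_l'=\{k\in W\setminus A_l:\omega_k|v_k-u_k|>\varepsilon_l\}.$$

*Step 1: $|A_l'|\le|A_l|$.* If $k\in A'_l$, then $\lambda_k<|v_k-u_k|\le D$. So $k$ is closing and $\pi(k)\ne k$. Then $\pi(k)$ is non-closing and smaller than $k$, and

$$\omega_{\pi(k)}\lambda_{\pi(k)}\ge\omega_kD>\varepsilon_l .$$

Thus $\pi$ injects $A_l'$ into $A_l$. In particular, $\|\mathbf v-\mathbf u\|>\varepsilon_l$ implies $A_l\neq\emptyset$.

*Step 2: choice of a level.* Call $l$ *balanced* for $\mathbf v$ if $1\le|A_l|\le2|A_{l+1}|$. Such an $l$ has $\varepsilon_l<D$, so $l<N^2$. Let $\mathcal E$ be the event that $\mathrm{Lip}(h)\le N$ and some $\mathbf v\in V_N(\mathbf u)$ has a balanced level $l$ with $\|Y(\mathbf v)-Y(\mathbf u)\|_N\le\varepsilon_l$.

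Suppose that $\mathrm{Lip}(h)\le N$ and $\mathcal E$ does not occur. Given $\mathbf v$, let $l_0$ be the least $l$ with $\varepsilon_l\ge\|Y(\mathbf v)-Y(\mathbf u)\|_N$. Let $J=\lceil\log_2(N+1)\rceil$. No level $l\ge l_0$ is balanced. If $A_{l_0+J}$ were nonempty, we would therefore have $|A_{l_0}|>2^J\ge N+1$, which is impossible. By Step 1,

$$\|\mathbf v-\mathbf u\|\le\varepsilon_{l_0+J}\le N^{\kappa(J+1)}\max\big\{\|Y(\mathbf v)-Y(\mathbf u)\|_N,\ e^{-N^2}\big\}.$$

This is (A.6). It remains to bound the probability of $\mathcal E$.

*Step 3: counting.* Fix $l$ and write $\varepsilon,A,A'$ for $\varepsilon_l,A_l,A_l'$. Consider the histories for which $l$ is balanced and $|A|=m$. For $k\in A$, define the integer $d_k\in[0,2N^2]$ by

$$2^{d_k}<\omega_k\lambda_k/\varepsilon\le2^{d_k+1}.$$

At least $m/2$ of these indices belong to $A_{l+1}$. Hence

$$\prod_{k\in A}2^{d_k}\ge(N^\kappa/2)^{m/2}.\tag{A.7}$$

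For each $k$, fix a grid of cubes of side $\varepsilon/\omega_k$ in $\mathbb R^q$. The *code* of $\mathbf v$ consists of $A$, $A'$, $(d_k)_{k\in A}$, and the cube containing $v_k$ for each $k\in A\cup A'$. By Step 1, there are at most $N^{Cm}$ choices of $(A,A',(d_k))$.

Each $v_k$ is within $\lambda_k$ of one of the $N+1$ points $u_j$. So there are at most $CN2^{qd_k}$ possible cubes for $k\in A$, and at most $CN$ for $k\in A'$. Each choice of $(A,A',(d_k))$ therefore carries at most

$$N^{Cm}\prod_{k\in A}2^{qd_k}\tag{A.8}$$

codes. Two histories with the same code are within $2\sqrt q\,\varepsilon$ of each other. Indeed, they share a cube at each lag in $A\cup A'$, and at the other lags both are within $\varepsilon/\omega_k$ of $u_k$.

*Step 4: the union bound.* For each code that occurs, choose one history $\mathbf v^*$ having it. These choices do not involve $h$. Suppose that $\mathrm{Lip}(h)\le N$ and some $\mathbf v$ with that code satisfies $\|Y(\mathbf v)-Y(\mathbf u)\|_N\le\varepsilon$. By (A.2),

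$$\big|h(v_k^*)-h(u_k)+F(S^k\mathbf v^*)-F(S^k\mathbf u)\big|\le N^C\varepsilon/\omega_k\qquad\text{for }k\in A.$$

By Lemma 1, this has probability at most $N^{Cm}\prod_{k\in A}2^{-pd_k}$. Multiply by (A.8), and use $p-q\ge1$ together with (A.7). Summing over the choices of $(A,A',(d_k))$, $m$ and $l$, we find that $\mathcal E$ is contained in an event of probability at most

$$N^2\sum_{m\ge1}N^{Cm}(N^\kappa/2)^{-m/2}.$$

Since $C$ does not depend on $\kappa$, this is at most $N^{-3}$ for a sufficiently large fixed $\kappa$. □

We now prove Proposition 1. By continuity, (A.6) need only be checked for countably many values of $(v_0,\ldots,v_N)$. It therefore defines a measurable set of pairs $(h,\mathbf u)$. Combine (A.1), Lemma 2, Fubini's theorem and the Borel–Cantelli lemma. For almost every pair and all large $N$, the history $\mathbf u$ is $N$-regular, $\mathrm{Lip}(h)\le N$, and (A.6) holds.

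Given $\mathbf v\in V_N$, let $\mathbf v'$ agree with $\mathbf v$ on $W$ and with $\mathbf u$ elsewhere. Apply (A.6) to $\mathbf v'$, and (A.2) to the pair $\mathbf v,\mathbf v'$. This gives

$$\|\mathbf v-\mathbf u\|\le N^CR_N\Big(\|Y(\mathbf v)-Y(\mathbf u)\|_N+\sup_{k>N}\omega_k|v_k-u_k|+e^{-N^2}\Big).\tag{A.9}$$

For $k>N$ we have $|v_k-u_k|\le32k^4$. Also $e^{-N^2}\le\omega_1^{N+1}\le\omega_{N+1}$ for large $N$. This proves (i).

By Assumption 2(i), $e^{c\log^2N}\sup_{k>N}\omega_kk^4\to0$. Letting $N\to\infty$ in (2.1) proves (ii). Finally, $Y$ is a Borel map that is injective on a Borel set of full measure. By the Lusin–Souslin theorem its inverse there is Borel, which gives the equality of the $\sigma$-fields. □

## B Proof of Proposition 2

The failure probabilities in (A.1) and Lemma 2 remain summable after multiplication by $N+1$. By stationarity, the following therefore holds for almost every $(h,\mathbf u)$ and all large $N$. The first and second derivatives of $h$ are bounded by $N$, and each of the histories $S^k\mathbf u$, $k\le N$, is $N$-regular and satisfies (A.6).

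*Step 1: removing $e^{-N^2}$.* Let $\bar{\mathbf u}$ be one of these histories, and put $\varepsilon=2R_Ne^{-N^2}$. We claim that

$$\|\mathbf v-\bar{\mathbf u}\|\le2R_N\|Y(\mathbf v)-Y(\bar{\mathbf u})\|_N\qquad\text{for all }\mathbf v\in V_N(\bar{\mathbf u}).\tag{B.1}$$

If $\|\mathbf v-\bar{\mathbf u}\|\ge\varepsilon$, this follows from (A.6). Otherwise, assuming $\mathbf v\neq\bar{\mathbf u}$, put

$$\tau=\|\mathbf v-\bar{\mathbf u}\|/\varepsilon,\qquad \mathbf w=\bar{\mathbf u}+(\mathbf v-\bar{\mathbf u})/\tau .$$

Then $\|\mathbf w-\bar{\mathbf u}\|=\varepsilon$ and $\max_k|w_k-\bar u_k|\le\rho^{-N}\varepsilon\le1$. Hence $\mathbf w\in V_N(\bar{\mathbf u})$, and (A.6) gives $\|Y(\mathbf w)-Y(\bar{\mathbf u})\|_N\ge\varepsilon/R_N$. By Assumption 4 and the bound on the derivatives of $h$,

$$\big\|Y(\mathbf v)-Y(\bar{\mathbf u})-\tau\big(Y(\mathbf w)-Y(\bar{\mathbf u})\big)\big\|_N\le\tau N^C\rho^{-2N}\varepsilon^2\le\frac{\tau\varepsilon}{2R_N}$$

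for large $N$. Claim (B.1) follows. Consequently, (A.9) holds at $\bar{\mathbf u}$ without the term $e^{-N^2}$.

*Step 2: absorbing the remote past.* Fix $\rho<\rho_1<r$, and write $R_N'=N^CR_N$ for the factor in this version of (A.9). We may enlarge $M$ so that, for all $N\ge M$, Step 1 applies and $R'_N(\rho/\rho_1)^N\le1/2$.

Let $\mathbf v\in V_M$, and put

$$\delta_k=|v_k-u_k|,\qquad \Omega=\sup_kr^k|Y(\mathbf v)_k-Y(\mathbf u)_k|.$$

Since $\delta_k$ grows at most polynomially, some $k$ maximizes $\rho_1^k\delta_k$. For this $k$, $\delta_{k+j}\le\rho_1^{-j}\delta_k$ for all $j\ge0$. Apply Step 1 with $N=M+k$, $\bar{\mathbf u}=S^k\mathbf u$ and the history $S^k\mathbf v\in V_N$:

$$\delta_k\le R'_N\big(r^{-k}\Omega+(\rho/\rho_1)^N\delta_k\big)\le R_N'r^{-k}\Omega+\delta_k/2 .$$

Therefore

$$\|\mathbf v-\mathbf u\|\le\rho_1^k\delta_k\le2\,\Omega\,\sup_{j\ge0}(\rho_1/r)^jR'_{M+j}.$$

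The supremum is finite because $R'_N$ grows subexponentially. □

## C Proof of Propositions 4, 5 and 6

Here $h$ is fixed, except in the proof of Lemma 4, and constants may depend on it. Under Assumption 5, $Y$ is Lipschitz for $\|\cdot\|$. The exponential moment gives

$$\max_{0\le t\le T}\big(\|\mathbf u^t\|+\|Y(\mathbf u^t)\|\big)=O_P(\log T).\tag{C.1}$$

Moreover, if $N^4/\log T\to\infty$, then $\mathbf u^1,\ldots,\mathbf u^T$ all lie in $V_N$ with probability tending to one. Indeed, it suffices that $\max_{1\le t\le T}|u_t|\le N^4$ and $\mathbf u^0\in V_N$.

Let $\tilde{\mathbf u}$ be obtained from $\mathbf u^T$ by replacing the shocks dated $t\le3T/4$ with independent copies. It has the law of $\mathbf u^T$ and is independent of $(u_t)_{t\le3T/4}$. Also $\|\tilde{\mathbf u}-\mathbf u^T\|=O_P(\rho^{T/4})$.

Put $\Delta_s=\|Y(\mathbf u^s)-Y(\tilde{\mathbf u})\|$. By Assumption 3, $\max_{1\le t\le T}|\hat y_t-y_t|=O_P(T^{1/a}n^{-1/2})$. By (C.1), lags beyond $m_T$ contribute $O_P(T^{-\theta}\log T)$. Hence, for some $\gamma_1>0$,

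$$\max_{s\in\mathcal T}|\hat\Delta_s-\Delta_s|=O_P(T^{-\gamma_1}).\tag{C.2}$$

Let $\zeta_T(m)=\exp(-\sqrt{2\theta\log T/m})$, so that $\zeta_T=\zeta_T(q)$. Let $k_T=\lceil\exp((\log T)^{2/3})\rceil$.

**Lemma 3** *With probability tending to one, at least $k_T$ dates $s\in\mathcal T$ satisfy $\|\mathbf u^s-\tilde{\mathbf u}\|\le C\zeta_T(q)B_T$, and at least $k_T$ satisfy $\Delta_s\le C\zeta_T(p)B_T$.*

PROOF. Let $(X_t,m)$ stand for either $(u_t,q)$ or $(y_t,p)$. Put $\varepsilon=\zeta_T(m)B_T$, $\alpha=\log(\varepsilon^{-1}\log^2T)$ and $\ell=\lceil\alpha/\theta\rceil$.

Assign a symbol to each date $t$. If $|X_{t-k}|\le\log^2T$ for all $k\le\ell$, the symbol lists the grid cubes of side $\varepsilon\rho^{-k}$ containing $X_{t-k}$, for $k\le\ell$. Otherwise it is one extra symbol. The number $M$ of symbols satisfies

$$\log M\le m\sum_{k=0}^{\ell}(C+\alpha-k\theta)\le\frac{m\alpha^2}{2\theta}+C\alpha\le\log T-C^{-1}(\log T)^{3/4}.$$

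Let $P_j$ be the probability that the symbol of a date occurs fewer than $2k_T$ times among the $j$ preceding dates. This is nonincreasing in $j$. Among the dates $0,\ldots,j$, at most $2k_TM$ carry one of the first $2k_T$ occurrences of a symbol. By stationarity, $P_0+\cdots+P_j\le2k_TM$. Therefore $P_j\le2k_TM/(j+1)$.

Apply this at $t_1=\lfloor T/2\rfloor+m_T$, with $j=t_1-1$. Only $O(m_T)$ of the preceding dates lie outside $\mathcal T$. So, with probability tending to one, at least $k_T$ dates in $\mathcal T$ share the symbol of $t_1$. By (C.1), again with probability tending to one, this symbol is not the extra one, and the $X$-histories at those dates are within $C\varepsilon$ of that at $t_1$.

Finally, replace the shocks dated $t\le T/2$ in $\mathbf u^{t_1}$ with independent copies. This moves both $\mathbf u^{t_1}$ and $Y(\mathbf u^{t_1})$ by $O_P(T^{-\theta})=o_P(\varepsilon)$. The resulting history has the same joint law with $(u_t)_{t\le T/2}$ as $\tilde{\mathbf u}$. □

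The next lemma averages over perturbations, as in the projection theorems of Hunt and Kaloshin (1997).

**Lemma 4** *Let $m=\min(p,q)$, and let $\mathbf v$ be a random history with the law of $\mathbf u^0$. For almost every $(h,\mathbf u)$ and all large $N$,*

$$Q_N(h,\mathbf u):=P_{\mathbf v}\big(\mathbf v\in V_N,\ \|Y(\mathbf v)-Y(\mathbf u)\|\le\rho^N\big)\le N^{CN}\rho^{mN^2/2}.$$

PROOF. Fix an $N$-regular $\mathbf u$, and let $\delta_k=\min_{j\in W}|v_k-u_j|$. For $\mathbf v\in V_N$ we have $\delta_k\le\lambda_k$. Apply Lemma 1 to the indices whose factor is below one. It bounds the $h$-probability of $\|Y(\mathbf v)-Y(\mathbf u)\|\le\rho^N$ by

$$\prod_{k\in W}\min(1,t_k/\delta_k)^m,\qquad t_k=N^C\rho^{N-k}.$$

Under the law of $\mathbf v$, the $\delta_k$ are independent, and $P(\delta_k\le x)\le\min(1,CNx^q)\le CNx^m$. Since $t_k\ge\rho^N$,

$$E\min(1,t_k/\delta_k)^m\le\int_0^1\min(1,CNt_k^m/x)\,dx\le N^C\rho^{m(N-k)}.$$

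Thus $E_hQ_N\le N^{CN}\rho^{mN^2/2}$ for $N$-regular $\mathbf u$. The claim follows, with a larger $C$, from Markov's inequality, (A.1) and the Borel–Cantelli lemma. □

*Proof of Proposition 4.* Let $m=\min(p,q)$. Since $Y$ is Lipschitz, Lemma 3 gives $\min_s\Delta_s\le C\zeta_T(m)B_T$ with probability tending to one.

For the reverse bound, let $N$ be the least integer with $\rho^N\le\zeta_T(m)/B_T$. Then $N$ is of order $\sqrt{\log T}$, and

$$m\theta N^2/2\ge\log T+C^{-1}(\log T)^{3/4}.$$

Hence $TN^{CN}\rho^{mN^2/2}\to0$. Condition on $\tilde{\mathbf u}$, apply Lemma 4, and sum over $s\in\mathcal T$. This gives $\min_s\Delta_s>\rho^N$ with probability tending to one. By (C.2),

$$-\log\min_s\hat\Delta_s=\sqrt{2\theta\log T/m}+O_P\big((\log T)^{1/4}\big),$$

and therefore $\hat q\to m$ in probability. □

**Lemma 5** *Let $e_s$ be martingale differences with conditional variances at most $C$, and let $K_s\in[0,1]$ be predictable. For any $k\ge1$ and any finite range of $s$,*

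$$E\Big(\frac{\sum_sK_se_s}{k+\sum_sK_s}\Big)^2\le\frac{16C}k .$$

PROOF. Put $\Sigma_s=k+\sum_{s'\le s}K_{s'}$ and $M_s=\sum_{s'\le s}K_{s'}e_{s'}/\Sigma_{s'}$. Since $\sum_sK_s/\Sigma_s^2\le1/k$, Doob's inequality gives $E\max_sM_s^2\le4C/k$. Summation by parts gives $|\sum_sK_se_s|\le2(k+\sum_sK_s)\max_s|M_s|$. □

*Proof of Proposition 5.* Let $K_s=e^{-\Delta_s/\beta_T}$ and $\bar K_s=K_s/\sum_{s'\in\mathcal T}K_{s'}$. These weights are independent of $\xi_i$. Together with (C.1), this gives $\sum_s\bar K_s|x_{i,s+j}|=O_P(\log T)$. By (C.2), the normalized weights of the estimator equal $\bar K_s(1+O_P(T^{-\gamma_1}/\beta_T))$, uniformly in $s$. So the estimator differs from $\sum_s\bar K_sx_{i,s+j}$ by $o_P(\zeta_T)$.

With probability tending to one, the following three statements hold.

(a) $\sum_sK_s\ge k_T/C$, by Lemma 3.

(b) The dates with $\Delta_s>2\beta_T\log T$ have total weight $\sum\bar K_s\le1/T$, since each has $K_s\le T^{-2}$.

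(c) Every other date satisfies $\|\mathbf u^s-\tilde{\mathbf u}\|\le\zeta_TB_T^2$. This is (2.1) at $\tilde{\mathbf u}$ with $N=m_T$, because $e^{c\log^2m_T}\log T=o(B_T)$ and $\rho^{m_T}\le T^{-\theta}$.

Write

$$x_{i,s+j}=\mu(\mathbf u^s)+\sum_{l=1}^je_{s,l}+\xi_{i,s+j},$$

where

$$\mu(\mathbf u^s)=E(\chi_{i,s+j}\mid\mathbf u^s),\qquad e_{s,l}=E(\chi_{i,s+j}\mid\mathbf u^{s+l})-E(\chi_{i,s+j}\mid\mathbf u^{s+l-1}).$$

The function $\mu$ is Lipschitz. By (b), (c) and (C.1),

$$\sum_s\bar K_s\mu(\mathbf u^s)-\mu(\mathbf u^T)=O_P(\zeta_TB_T^2).$$

For fixed $l$ and large $T$, the $e_{s,l}$, $s\in\mathcal T$, are martingale differences for the filtration $\sigma(\tilde{\mathbf u},\mathbf u^{s+l})$. They satisfy $|e_{s,l}|\le C(1+|u_{s+l}|)$, and $K_s$ is predictable. Lemma 5 and (a) give $\sum_s\bar K_se_{s,l}=O_P(k_T^{-1/2})$.

Given the weights, $\sum_s\bar K_s\xi_{i,s+j}$ has mean zero and variance at most $C\sum_s\bar K_s^2\le C/\sum_sK_s$. It is therefore $O_P(k_T^{-1/2})$ as well. Since $k_T^{-1/2}=o(\zeta_T)$, the rate follows. The functional $F_i$ entered only through $|F_i(\mathbf 0)|$ and its Lipschitz constant. □

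*Proof of Proposition 6.* Let $\tilde z_g$ be $Z_g$ evaluated at $\tilde{\mathbf u}$, whose first entry is $u_T$. Define

$$\Delta^f_s=\max\Big\{\|Y(\mathbf u^{s-1})-Y(S\tilde{\mathbf u})\|,\ \max_{g<f}|z_{gs}-\tilde z_g|\Big\},\qquad K_s=e^{-\Delta_s^f/\beta_T}.$$

Bound (C.2) holds for $\hat\Delta_s^f-\Delta_s^f$, so we may again use the weights $K_s$. Since $\Delta_s^f\le C\|\mathbf u^s-\tilde{\mathbf u}\|$, statements (a) and (b) also hold.

Put $r_T=\zeta_TB_T^2$. With probability tending to one, the following hold at all dates with $\Delta_s^f\le2\beta_T\log T$. First, (2.1) at $S\tilde{\mathbf u}$ gives $\|\mathbf u^{s-1}-S\tilde{\mathbf u}\|\le r_T$. Next, the Lipschitz and slope conditions give $|u_{gs}-u_{gT}|\le Cr_T$, successively for $g=1,\ldots,f-1$. Finally, the same conditions for $Z_f$, together with $\max_{1\le t\le T}|\hat z_{ft}-z_{ft}|=o_P(r_T)$, give

$$1\{u_{fs}\le u_{fT}-Cr_T\}\le1\{\hat z_{fs}\le\hat z_{fT}\}\le1\{u_{fs}\le u_{fT}+Cr_T\}.$$

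The weight $K_s$ is measurable with respect to $\sigma(\tilde{\mathbf u},\mathbf u^{s-1},u_{1s},\ldots,u_{f-1,s})$. These $\sigma$-fields increase with $s$, and $u_{fs}$ is independent of the $s$-th one. By Lemma 5, the weighted means of the two outer indicators are $\Phi_f(u_{fT}\mp Cr_T)+O_P(k_T^{-1/2})$. Independence of the coordinates and the bounded joint density make $\Phi_f$ Lipschitz, which completes the proof. □

## D Proof of Proposition 8

The argument is the usual one with random signs. See Mas (2012) for the role of small-ball probabilities in such bounds.

Let $\varepsilon=\zeta_T/B_T$ and $\ell=\lfloor\theta^{-1}\log(1/\varepsilon)\rfloor$. For $k\le\ell$ put $M_k=\lceil\rho^k/\varepsilon\rceil$, so that $\varepsilon/2\le\rho^k/M_k\le\varepsilon$. The *cell* of a history $\mathbf v$ is the list of grid cubes of side $1/M_k$ containing $v_k$, for $k\le\ell$. Define

$$\psi(\mathbf v)=\min_{k\le\ell,\ f\le q}\rho^k\,\mathrm{dist}\big(v_{k,f},\,M_k^{-1}\mathbb Z\big).$$

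This function is $1$-Lipschitz, takes values in $[0,\varepsilon]$, and vanishes on cell boundaries. Give the cells independent fair signs, and let $F_1$ be $\psi$ times the sign of the cell. A segment joining two different cells meets a boundary, so $F_1\in\mathcal F$ for every choice of signs.

Two events have probability tending to one. The first is $\psi(\mathbf u^T)\ge\varepsilon/B_T$, since its complement has probability at most $4q(\ell+1)/B_T$.

The second is that no $\mathbf u^s$, $1\le s<T$, has the cell of $\mathbf u^T$. To see this, fix $s$ and reveal the shocks backwards in time. The shock $u_{s-k}$ is independent of all later shocks. These determine $u_{T-k}$ and whether the cubes agree at lags below $k$. Hence the two cells coincide with probability

$$\prod_{k\le\ell}M_k^{-q}\le\exp\Big(-\frac{q\log^2(1/\varepsilon)}{2\theta}\Big)=o(1/T).$$

On these two events, condition on the shocks, on the other series and on the signs of all other cells. The remaining sign affects the data only through $x_{1T}\sim N(\pm\psi(\mathbf u^T),1)$. These two laws are at total variation distance at most $\varepsilon$, and the two values of $\chi_{1T}$ are $2\psi(\mathbf u^T)$ apart. Any estimator therefore errs by at least $\psi(\mathbf u^T)\ge\zeta_TB_T^{-2}$ with conditional probability at least $(1-\varepsilon)/2$. The supremum over $\mathcal F$ is at least the average over the signs, which proves the proposition. □
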